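# The Best Nyquist-Diagram Bound on the Incremental Gain of Lur'e Networks and a Converse Theorem for Quadratic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical methods such as the circle criterion and Scaled Relative Graph (SRG) analysis describe a linear block by its Nyquist diagram and an encircled region, and discard the frequency labels. We determine the best incremental $L_2$-gain bound that this information implies for a network of possibly unstable blocks coupled through one fixed, globally Lipschitz static map. The blocks are rational, strictly proper, square and nonsingular, and each has an external input. The best bound is exactly the one certified by constant quadratic forms. It is approached by rational blocks with the same diagrams, obtained by replacing integrators with lossless filters, and it is attained if filters of infinite order are allowed. The same holds for the non-incremental gain if the coupling is odd and differentiable at the origin. As a consequence, a globally Lipschitz vector field is contracting in a constant metric if and only if its incremental gain stays finite when its integrators are replaced by any common lossless filter, of finite or infinite order. In an example, the optimal bound is finite where componentwise SRG analysis must fail.

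## I. Introduction

Graphical stability tests are attractive because they need little information. A Linear Time-Invariant (LTI) block enters through the picture of its Nyquist diagram [1], and it does not matter which frequency belongs to which point. This raises a basic question: for a nonlinear interconnection, how much can be concluded from such pictures at all?

There are many sufficient conditions. The SRG [2], [3] turns the diagram into an incremental gain bound. Krebbekx, Tóth and Das [4] added the encirclement information, which admits unstable plants and yields a generalized circle criterion, and they asked for an extension to general interconnections. Later work treats further loop structures [5], multivariable blocks [6] and unbounded nonlinear systems [7]. For general networks one can also use constant full-block multipliers [8]–[10].

Converse results for such tests rely on the freedom to choose the nonlinearity. They let it be an arbitrary dynamic operator [11]–[14], or they enlarge the signal dimension and then construct a suitable static map [15]. For a given plant and static nonlinearities, even the O'Shea–Zames–Falb test is not necessary [16]. These results do not settle the question above. In a network with known static elements, a test could exploit their shapes and amplitudes, and the fact that they have no memory. It could also use inequalities that are not quadratic.

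In this paper, we show that none of this improves on the best constant multiplier. We consider any number of strictly proper, square, nonsingular rational blocks, coupled through a fixed globally Lipschitz static map. The worst incremental gain over all networks with the same diagrams *equals* the constant-multiplier bound (Theorem 2). For odd couplings that are differentiable at the origin, the non-incremental statement holds as well. The upper bound is a version of the known multiplier test, and the contribution is its converse. The converse also identifies the robustness property to which a quadratic Lyapunov function is equivalent (Corollary 1).

The main tool is a construction of signals whose values lie in one prescribed finite set, while their Fourier coefficients lie approximately on prescribed lines. It shows that equality of covariance matrices is the only compatibility condition between the two requirements. The construction adapts the catalyst used by Leung, Toner and Watrous [17] for quantum state exchange. That Fourier inequalities can force a quadratic structure is familiar from Kwapień's theorem [18].

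Section II collects preliminaries, and Section III describes the networks and their relabelings. The signal construction is given in Section IV, and the main result and its consequences in Section V. Section VI treats an example, and Section VII concludes.

## II. Preliminaries

### A. Notation and Conventions

We write $j$ for the imaginary unit and $|\cdot|$ for the Euclidean norm. Let $\mathbb I=j\mathbb R\cup\{\infty\}$ and $\mathbb H=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. Real rational matrices without poles in $\mathbb H$ form $RH_\infty$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its normalized Haar measure. The closed disk with diameter $[k_1,k_2]$ is $D_{[k_1,k_2]}$.

### B. Signals, Systems and Stability

Signals are real, vector valued and defined for $t\ge0$. The norms of $L_2$ and $L_2[0,\tau]$ are $\|\cdot\|$ and $\|\cdot\|_\tau$, and $L_{2e}$ is the space of locally square integrable signals. Initial states are zero.

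The incremental gain $\Gamma(T)$ of a causal operator with $T0=0$ is the least constant $c$ such that
$$\|Tr_1-Tr_2\|_\tau\le c\,\|r_1-r_2\|_\tau\qquad\text{for all }r_1,r_2\in L_{2e},\ \tau>0,$$
and is $\infty$ if there is none. The gain $\gamma(T)$ is defined in the same way with $r_2=0$.

### C. Nyquist Diagrams

A strictly proper real rational matrix has a right coprime factorization $G=ND^{-1}$. Here $R=\operatorname{col}(N,D)\in RH_\infty$ has a left inverse in $RH_\infty$, $N(\infty)=0$, and $D(\infty)$ is invertible. The *trajectories* $\xi=(y,u)$ with $y=Gu$ are the signals $Rv$, $v\in L_{2e}$. Moreover, $\xi\in L_2$ if and only if $v\in L_2$.

We identify the value $G(s)$ with its graph, the range of $R(s)$, which also makes sense at a pole. The *Nyquist diagram* is the set $G(\mathbb I)$, and the *filled diagram* is $G(\mathbb H)$.

For scalar $G$, the argument principle shows that the filled diagram adds precisely the points whose clockwise winding number, plus the number of unstable poles, is positive. The extended SRG of [4], denoted $\operatorname{SRG}'(G)$, is the union of this set with the hyperbolic convex hull of $G(\mathbb I)$. It is therefore determined by the two diagrams.

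## III. Nonlinear Network Analysis

### A. Lur'e Networks

Throughout, $G=\operatorname{diag}(G_1,\dots,G_q)$ has size $m\times m$. Each block $G_i$ is real rational, strictly proper and square, with $\det G_i\not\equiv0$. Unstable poles and integrators are allowed. The map $\phi:\mathbb R^m\to\mathbb R^m$ is globally Lipschitz with $\phi(0)=0$. The network is
$$y=Gu,\qquad u=r-\phi(y). \tag{1}$$
The map $\phi$ contains both the static elements and the wiring, so the topology is arbitrary.

We treat two cases together. Each has a function $\rho$ of $\xi=(y,u)\in\mathbb R^{2m}$ and a matrix $\Delta$.

* **Case (I), incremental gain.** There is no further assumption. Put
$$\rho(\xi)=\inf_{z\in\mathbb R^m}|u+\phi(z+y)-\phi(z)|,$$
and let $\Delta$ be the Jacobian of $\phi$ at any point where it exists. There is such a point by Rademacher's theorem.
* **Case (O), non-incremental gain.** Assume that $\phi$ is odd and differentiable at $0$. Put $\rho(\xi)=|u+\phi(y)|$ and $\Delta=D\phi(0)$.

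In both cases $\rho$ is Lipschitz, vanishes at $0$, and is even. In case (I), evenness follows by substituting $z-y$ for $z$. Furthermore, for some constant $\kappa$,
$$|\xi|^2\le\kappa\big(\rho(\xi)^2+|y|^2\big),\qquad \limsup_{\varepsilon\downarrow0}\frac{\rho(\varepsilon\xi)}{\varepsilon}\le|u+\Delta y|. \tag{2}$$

Factor each block as $G_i=N_iD_i^{-1}$. For $\mathbf s\in\mathbb H^q$, put $N(\mathbf s)=\operatorname{diag}N_i(s_i)$, $D(\mathbf s)=\operatorname{diag}D_i(s_i)$ and $R=\operatorname{col}(N,D)$. The Nyquist diagrams of the blocks define the sets
$$\mathcal G=\{R(\mathbf s)v:\ \mathbf s\in\mathbb I^q,\ v\in\mathbb C^m\},\qquad 
\mathcal C=\Big\{\sum_{k=1}^K\operatorname{Re}\eta_k\eta_k^*:\ K\ge1,\ \eta_k\in\mathcal G\Big\}.$$
Note that each block has its own frequency. The set $\mathcal G$ is invariant under complex scaling and conjugation, and its intersection with the unit sphere is compact. Hence $\mathcal C$ is generated by a compact set of matrices of trace one, and is a closed convex cone.

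### B. Relabeling the Frequencies

A *lossless filter* is a causal convolution with a kernel
$$h(t)=\sum_{\omega\ge0}a(\omega)\cos\omega t,\qquad a(\omega)\ge0,\quad 0<\sum_\omega a(\omega)<\infty.$$
The integrator is $h\equiv1$. Let $\mathcal H$ be the set of these kernels, with the $\ell_1$ distance between coefficient families. It is an open subset of a complete metric space. Finite sums are said to have *finite order*, and they are dense.

Let $(A_i,B_i,C_i)$ be a minimal realization of $G_i$. For $h=(h_1,\dots,h_q)\in\mathcal H^q$, the *relabeled* plant $G_h$ is
$$x_i=h_i*(A_ix_i+B_iu_i),\qquad y_i=C_ix_i. \tag{3}$$

Suppose that $h_i$ has finite order. Its transfer function $\chi_i(s)=\sum a(\omega)s/(s^2+\omega^2)$ is a Foster reactance function, and (3) has transfer function $G_i\circ\psi_i$ with $\psi_i=1/\chi_i$. Up to a Cayley transform, $\psi_i$ is a nonconstant finite Blaschke product. It fixes $\infty$, maps $\mathbb H$ onto $\mathbb H$, and covers $\mathbb I$ exactly $\deg\psi_i\ge1$ times, preserving orientation.

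Thus *relabelings of finite order preserve the Nyquist diagram and the filled diagram of every block.* A coprime factorization of $G_h$ is
$$R_h(s)=\operatorname{col}(N_h(s),D_h(s))=R(\psi_1(s),\dots,\psi_q(s)).$$

For any $h\in\mathcal H^q$, the network (1) with plant $G_h$ is a Volterra equation with a bounded kernel and a Lipschitz right-hand side. It therefore defines a causal map $T_h:r\mapsto y$ on $L_{2e}$. By Grönwall's inequality, $T_hr$ depends continuously on $h$ on each finite interval.

We write $\operatorname{gain}(h)$ for $\Gamma(T_h)$ in case (I), and for $\gamma(T_h)$ in case (O). As a supremum of continuous functions, it is lower semicontinuous in $h$.

### C. The Gain as an Inequality for the Linear Part

**Lemma 1.** *Let $h$ have finite order. Then $\operatorname{gain}(h)\le\gamma$ if and only if*
$$\|y\|_\tau\le\gamma\,\|\rho(\xi)\|_\tau \tag{4}$$
*for every trajectory $\xi=(y,u)$ of $G_h$ and every $\tau>0$.*

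*Proof.* In case (O), a trajectory of $G_h$ is the solution of the network for $r=u+\phi(y)$, so the claim is immediate.

In case (I), the difference of two solutions is a trajectory with $\rho(\xi)\le|r_1-r_2|$. This proves sufficiency. Conversely, let $z$ be smooth with compact support in $(0,\infty)$. Since $G_h^{-1}$ is rational, $z=G_hu_0$ for some $u_0\in L_{2e}$. The inputs $u_0+\phi(z)$ and $u_0+u+\phi(z+y)$ produce the outputs $z$ and $z+y$. Hence
$$\|y\|_\tau\le\gamma\,\|u+\phi(z+y)-\phi(z)\|_\tau .$$
By density and the Lipschitz property, this holds for all $z\in L_2$. Fix a dense sequence in $\mathbb R^m$. For $t\le l$, let $z(t)$ be the first minimizer of $|u(t)+\phi(z+y(t))-\phi(z)|$ among its first $l$ points, and put $z(t)=0$ for $t>l$. Dominated convergence as $l\to\infty$ gives (4). ∎

## IV. Prescribing a Signal in Time and in Frequency

The nonlinearity restricts the values of a signal, whereas the Nyquist diagrams restrict its Fourier coefficients. Parseval's identity forces the two descriptions to give the same covariance matrix. We now show that, up to signs and small errors, it forces nothing else.

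### A. The Construction

Let $n=2K\ge8$, and let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$. Define the orthogonal matrix $S$ by $Sb_i=b_{i+1}$ for $i<n$ and $Sb_n=-b_1$. Its eigenvalues are the roots of $\lambda^n=-1$, which are distinct and not real. Fix an orthonormal eigenbasis $w_1,\bar w_1,\dots,w_K,\bar w_K$.

Call $X\in L_2(\mathbb T^d;\mathbb R^n)$ *polarized* if each of its Fourier coefficients is a complex multiple of one of these eigenvectors. The mean of a polarized function is real, and hence zero.

**Lemma 2.** *Let $e_1,\dots,e_n$ be any orthonormal basis of $\mathbb R^n$, and let $\varepsilon>0$. There exist $d$, a polarized $X$ on $\mathbb T^d$, a number $c>0$, and measurable functions $\beta_i:\mathbb T^d\to\{0,\pm c\}$ with disjoint supports, such that*
$$\big|\,\|\beta_i\|-1\big|<\varepsilon\ \text{ for all } i,\qquad \Big\|X-\sum_i\beta_ie_i\Big\|<\varepsilon. \tag{5}$$

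Here the support is the set where the function is nonzero, and null sets are ignored.

*Proof.* Call a basis *attainable with heights* $(c_1,\dots,c_n)$ if, for every $\varepsilon$, (5) can be achieved with each $\beta_i$ taking values in $\{0,\pm c\,c_i\}$, for some common $c>0$. We must show that every basis is attainable with equal heights.

*Step 1: one attainable basis.* On $\mathbb T$, put $X(\theta)=\sqrt n\,S^lb_1$ for $l\pi/n\le\theta<(l+1)\pi/n$, where $0\le l<2n$. Then $X(\theta+\pi/n)=SX(\theta)$. Each nonzero Fourier coefficient is therefore an eigenvector of $S$, so $X$ is polarized. Its coordinates have disjoint supports, norm one, and values in $\{0,\pm\sqrt n\}$. Thus the standard basis is attainable with equal heights.

*Step 2: mixing two basis vectors.* Suppose that $(e_i)$ is attainable with heights satisfying $c_1=c_2$. Put $e_\pm=(e_1\pm e_2)/\sqrt2$. We claim that $(e_+,e_-,e_3,\dots,e_n)$ is attainable with heights $(\sqrt2c_1,\sqrt2c_1,c_3,\dots,c_n)$.

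Fix $M\ge2$, and take $X$ and $\beta_i$ satisfying (5). Let $\sigma(\alpha)=\operatorname{sign}\sin\alpha$. For a scalar or vector function $g$ on $\mathbb T^d$, define a function on $(\mathbb T^d)^M\times\mathbb T^M$ by
$$(\mathcal Vg)(\theta,\alpha)=\frac1{\sqrt M}\sum_{k=1}^M\sigma(\alpha_k)\Big(\prod_{l<k}\beta_2(\theta_l)\Big)\,g(\theta_k)\Big(\prod_{l>k}\beta_1(\theta_l)\Big). \tag{6}$$

Since $\sigma$ has mean zero, the $\alpha$-frequencies of the $k$th term lie on the $k$th coordinate axis with the origin removed. The terms therefore have disjoint spectra. This has two consequences.

* Each Fourier coefficient of $\mathcal VX$ is a scalar multiple of a single Fourier coefficient of $X$. Hence $\mathcal VX$ is polarized.
* The linear map $\mathcal V$ is a multiple of an isometry. The factor lies between $(1-\varepsilon)^{M-1}$ and $(1+\varepsilon)^{M-1}$.

As in [17], consider the chain
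$$W_k=\prod_{l\le k}\beta_2(\theta_l)\prod_{l>k}\beta_1(\theta_l),\qquad 0\le k\le M.$$
These functions have disjoint supports, and
$$\mathcal V\beta_1=\frac1{\sqrt M}\sum_{k=1}^M\sigma(\alpha_k)W_{k-1},\qquad \mathcal V\beta_2=\frac1{\sqrt M}\sum_{k=1}^M\sigma(\alpha_k)W_k .$$
Define
$$\beta_\pm=\frac1{\sqrt{2M}}\sum_{k=1}^{M-1}\big(\sigma(\alpha_{k+1})\pm\sigma(\alpha_k)\big)W_k .$$
Only the two ends of the chain have been dropped, so
$$\Big\|\beta_\pm-\frac{\mathcal V\beta_1\pm\mathcal V\beta_2}{\sqrt2}\Big\|\le\frac{(1+\varepsilon)^M}{\sqrt M}. \tag{7}$$

Exactly one of the two numbers $\sigma(\alpha_{k+1})\pm\sigma(\alpha_k)$ is nonzero. Hence $\beta_+$ and $\beta_-$ have disjoint supports, and on these every $\theta_l$ lies in $\operatorname{supp}\beta_1\cup\operatorname{supp}\beta_2$. Now let $i\ge3$. On the support of the $k$th term of $\mathcal V\beta_i$, only $\theta_k$ lies outside that union, and it lies in $\operatorname{supp}\beta_i$. These terms therefore have supports disjoint from each other, for all $i$ and $k$, and from those of $\beta_\pm$.

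Put $c'=M^{-1/2}(cc_1)^{M-1}c$. The nonzero values of $\beta_\pm$ are $\pm\sqrt2c'c_1$, and those of $\mathcal V\beta_i$, $i\ge3$, are $\pm c'c_i$. Choose first $M$ large and then $\varepsilon$ small. By (7), the functions $\mathcal VX$ and $\beta_+,\beta_-,\mathcal V\beta_3,\dots,\mathcal V\beta_n$ satisfy (5) for the new basis to any desired accuracy. This proves the claim.

*Step 3: all bases.* Let $\mathcal A\subset O(n)$ consist of the matrices whose columns are attainable with equal heights. This set is closed and contains the identity. It is invariant under right multiplication by signed permutations. Applying Step 2 successively to the pairs $(1,2),(3,4),\dots,(n-1,n)$ makes the heights equal again. So $\mathcal A$ is also invariant under right multiplication by
$$H=I_K\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
These generators have finite order, so $\mathcal A$ contains the closed group $\mathbb G$ that they generate.

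Three applications of $H$, with permutations in between, map $b_1$ to $v=(b_1+\dots+b_8)/\sqrt8$. Hence $\mathbb G$ contains the reflections in $b_1^\perp$ and $v^\perp$. Their product is a plane rotation through an angle $\vartheta$ with $2\cos\vartheta=-3/2$. This is not an algebraic integer, so the rotation has infinite order. The compact Lie group $\mathbb G$ therefore has a nonzero Lie algebra.

Let $Y$ be an element of this algebra with $Y_{ab}\ne0$. Average $s_as_b\operatorname{diag}(s)\,Y\operatorname{diag}(s)$ over $s\in\{\pm1\}^n$. The result keeps only the entries $(a,b)$ and $(b,a)$ of $Y$. Conjugation by permutations now gives a basis of the skew-symmetric matrices. Since $\mathbb G$ also contains a reflection, $\mathbb G=O(n)$. ∎

The equal heights are essential below. They place the signal at prescribed *points* of the graph of a nonlinearity, and not only on the lines through them.

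### B. Memoryless Inequalities Have Quadratic Proofs

**Theorem 1.** *Let $p:\mathbb R^{2m}\to\mathbb R$ be even, with $p(0)=0$ and*
$$|p(a)-p(b)|\le c_p(|a|+|b|)\,|a-b|. \tag{8}$$
*Let $\mathcal U\subset\mathcal H^q$ be nonempty and open. Suppose that $\int_0^\infty p(\xi(t))\,dt\ge0$ for every $h\in\mathcal U$ of finite order and every $L_2$ trajectory $\xi$ of $G_h$. Then, for every $\varepsilon>0$, there is a real symmetric matrix $\Pi$ such that*
$$\eta^*\Pi\eta\ge0\quad(\eta\in\mathcal G),\qquad \xi^\top\Pi\xi\le p(\xi)+\varepsilon|\xi|^2\quad(\xi\in\mathbb R^{2m}).$$

*Proof.* *Step 1. If $x\in L_2(\mathbb T^d;\mathbb R^{2m})$ has mean zero and all its Fourier coefficients lie in $\mathcal G$, then $\int_{\mathbb T^d}p(x)\ge0$.*

By (8), we may assume that $x$ is a trigonometric polynomial. Fix $h^0\in\mathcal U$ of finite order. For $\nu\in\mathbb R^d$ with rationally independent entries,
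$$x(t\nu)=2\operatorname{Re}\sum_kR(\mathbf s_k)v_k\,e^{j\omega_kt},\qquad\mathbf s_k\in\mathbb I^q,$$
with finitely many distinct $\omega_k>0$. After rescaling $\nu$, no $\omega_k$ is a frequency of $h^0$.

For real $a$ and small $\delta>0$, add the term $2\delta|a|\cos((\omega_k+\delta\operatorname{sign}a)t)$ to $h^0_i$. As $\delta\to0$, this changes $\chi_i(j\omega_k)$ by $ja+o(1)$, and $\chi_i(j\omega_l)$ by $o(1)$ for $l\ne k$. It moves $h_i^0$ a distance $2\delta|a|$. Adding one such term for each $i$ and $k$, we find $h\in\mathcal U$ of finite order for which every $R_h(j\omega_k)$ is as close to $R(\mathbf s_k)$ as we wish.

Apply $R_h$ to the signal that equals $2\operatorname{Re}\sum_kv_ke^{j\omega_kt}$ on $[0,\tau]$ and vanishes afterwards. The result is an $L_2$ trajectory. Since $R_h$ is stable, it differs from the truncated steady-state response by a transient whose $L_2$ norm is bounded uniformly in $\tau$. Divide the assumed inequality by $\tau$ and use (8). This shows that the time average of $p$ along the steady-state response is nonnegative.

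These responses approximate $x(t\nu)$ uniformly, so the time average of $p(x(t\nu))$ is nonnegative too. By Weyl's equidistribution theorem, it equals $\int_{\mathbb T^d}p(x)$.

*Step 2. If $\xi_1,\dots,\xi_n\in\mathbb R^{2m}$ and $\sum_i\xi_i\xi_i^\top\in\mathcal C$, then $\sum_ip(\xi_i)\ge0$.*

Write $\sum_i\xi_i\xi_i^\top=\sum_{k=1}^K\operatorname{Re}\eta_k\eta_k^*$ with $\eta_k\in\mathcal G$. Pad both lists with zeros so that $n=2K\ge8$. Let $L$ be the real matrix with $Lw_k=\eta_k/\sqrt2$. Then $LL^\top=\sum_i\xi_i\xi_i^\top$. Hence there is an orthonormal basis $(e_i)$ of $\mathbb R^n$ with $Le_i=\xi_i$.

Take $X$, $c$ and $\beta_i$ from Lemma 2, with accuracy $\delta$. Step 1 applies to $x=LX/c$. The function $x'=\sum_i(\beta_i/c)\xi_i$ equals $\pm\xi_i$ on $\operatorname{supp}\beta_i$, which has measure $\|\beta_i\|^2/c^2$, and it vanishes elsewhere. Since $p$ is even, (5) and (8) give
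$$\sum_i\|\beta_i\|^2p(\xi_i)=c^2\!\int p(x')\ \ge\ -c_p\big(\|cx\|+\|cx'\|\big)\|cx-cx'\|\ \ge\ -O(\delta).$$
The implied constant depends only on $c_p$, $n$ and $L$. Let $\delta\to0$.

*Step 3: separation.* The rest follows the usual pattern of the S-procedure [11]. Let $\mathcal K$ be the closure of the set of pairs
$$\frac1{\sum_i|\xi_i|^2}\Big(\sum_i\xi_i\xi_i^\top,\ \sum_ip(\xi_i)\Big),$$
taken over all finite lists that are not identically zero. It is compact by (8). It is convex because lists can be repeated and concatenated.

We claim that $(\Sigma,t)\in\mathcal K$ and $\Sigma\in\mathcal C$ imply $t\ge0$. Take a list whose pair $(\Sigma',t')$ is close to $(\Sigma,t)$. Pad it with zeros to length at least $2m$, and let $\Xi$ be the matrix with these columns. Put $a=\|\Xi\|_F^2$, using the Frobenius norm. Polar decomposition gives $\Xi=(a\Sigma')^{1/2}V$ with $VV^\top=I$. Step 2 applies to the columns of $(a\Sigma)^{1/2}V$. Comparing the two lists by (8) yields
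$$t'\ge-2c_p\,\|\Sigma'^{1/2}-\Sigma^{1/2}\|_F ,$$
and the claim follows in the limit.

Thus the compact convex set $\mathcal K+(0,\varepsilon)$ is disjoint from the closed convex cone $\mathcal C\times(-\infty,0]$. Some functional $\lambda t-\operatorname{tr}(\Pi\Sigma)$ is positive on the first set and nonpositive on the second. The latter property gives $\lambda\ge0$ and $\eta^*\Pi\eta\ge0$ on $\mathcal G$. By compactness we may increase $\lambda$ slightly, and then normalize to $\lambda=1$. Lists with one element now give $\xi^\top\Pi\xi\le p(\xi)+\varepsilon|\xi|^2$. ∎

## V. The Optimal Graphical Bound

### A. Main Result

For $h$ of finite order, the *linear loop* $(G_h,\Delta)$ is stable if $\det(D_h+\Delta N_h)$ has no zero in $\mathbb H$. For the original plant, this is the ordinary Nyquist criterion for one linearization of (1).

**Definition 1.** A real symmetric matrix $\Pi$ is a *certificate at level* $\gamma>0$ if
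$$\eta^*\Pi\eta\ge0\qquad\text{for all }\eta\in\mathcal G, \tag{9}$$
$$\xi^\top\Pi\xi+|y|^2\le\gamma^2\rho(\xi)^2\qquad\text{for all }\xi=(y,u)\in\mathbb R^{2m}. \tag{10}$$
If $(G,\Delta)$ is stable, let $\gamma_*$ be the infimum of the levels at which a certificate exists. If that loop is unstable, or there is no certificate, let $\gamma_*=\infty$.

The constraints (9) and (10) are linear in $(\Pi,\gamma^2)$, so $\gamma_*$ is given by a convex problem with finitely many variables.

**Theorem 2.** *Consider the network (1) under the assumptions of Section III-A, in case (I) or (O). The following statements hold, also when $\gamma_*=\infty$.*

* *(a) $\operatorname{gain}(h)\le\gamma_*$ for every $h\in\mathcal H^q$.*
* *(b) For every nonempty open $\mathcal U\subset\mathcal H^q$,*
$$\sup\{\operatorname{gain}(h):\ h\in\mathcal U\text{ of finite order}\}=\gamma_* .$$
* *(c) $\operatorname{gain}(h)=\gamma_*$ for all $h$ in a dense $G_\delta$ subset of $\mathcal H^q$.*

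*Proof.* We first show that, *if a certificate exists, the loops $(G_h,\Delta)$ of finite order are either all stable or all unstable.* This is a winding number argument of the kind used in [19].

Apply (10) to $\varepsilon\xi$, divide by $\varepsilon^2$ and use (2). This gives
$$\xi^*\Pi\xi+|y|^2\le\gamma^2|u+\Delta y|^2 \tag{11}$$
for real $\xi$, and hence for complex $\xi$. By (9), a vector in $\mathcal G$ with $u+\Delta y=0$ must vanish. Since $R(\mathbf s)$ is injective, $F(\mathbf s)=\det(D(\mathbf s)+\Delta N(\mathbf s))$ has no zero on the torus $\mathbb I^q$.

Let $\mu_i\ge0$ be the number of zeros of $F$ in $\mathbb H$ as a function of $s_i$, with the other variables fixed in $\mathbb I$. It is a winding number, so it does not depend on those variables. The closed curve $\omega\mapsto(\psi_i(j\omega))_i$ is homotopic in $\mathbb I^q$ to a concatenation of coordinate circles, with the $i$th traversed $\deg\psi_i$ times. Thus $\det(D_h+\Delta N_h)$ has
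$$\sum_i\mu_i\deg\psi_i$$
zeros in $\mathbb H$. This number vanishes exactly when all $\mu_i$ do, which is independent of $h$.

(a) Suppose that $(G,\Delta)$ is stable and that $\Pi$ is a certificate at level $\gamma$. Let $h$ have finite order, so that $(G_h,\Delta)$ is stable as well. Given a trajectory $\xi$ of $G_h$ and $\tau>0$, let $e$ equal $u+\Delta y$ on $[0,\tau]$ and vanish afterwards. Then
$$\tilde\xi=R_h(D_h+\Delta N_h)^{-1}e$$
is an $L_2$ trajectory, and it agrees with $\xi$ on $[0,\tau]$ by causality.

The Fourier transform of $\tilde\xi$ takes values in $\mathcal G$. Plancherel's theorem and (9) give $\int_0^\infty\tilde\xi^\top\Pi\tilde\xi\ge0$. After time $\tau$ we have $\tilde u+\Delta\tilde y=0$, so the integrand is nonpositive by (11). Hence $\int_0^\tau\xi^\top\Pi\xi\ge0$. Integrating (10) gives (4), and $\operatorname{gain}(h)\le\gamma$ by Lemma 1. Density and lower semicontinuity extend the bound to all $h$.

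(b) Let $\gamma_0$ be the supremum. By (a), it suffices to prove $\gamma_*\le\gamma_0$ when $\gamma_0<\infty$. By Lemma 1, the function $p(\xi)=\gamma_0^2\rho(\xi)^2-|y|^2$ satisfies the hypotheses of Theorem 1. Using (2), we obtain for each $\varepsilon>0$ a matrix $\Pi$ that satisfies (9) and
$$\xi^\top\Pi\xi+(1-\kappa\varepsilon)|y|^2\le(\gamma_0^2+\kappa\varepsilon)\rho(\xi)^2 .$$
Dividing by $1-\kappa\varepsilon$, for small $\varepsilon$, gives a certificate at every level above $\gamma_0$.

It remains to check the linear loop. Fix $h\in\mathcal U$ of finite order. Apply (4) to $\varepsilon\xi$ and let $\varepsilon\to0$. Since $\rho(\varepsilon\xi)/\varepsilon$ is bounded by a multiple of $|\xi|$, (2) and the reverse Fatou lemma give
$$\|y\|_\tau\le\gamma_0\|u+\Delta y\|_\tau$$
for every trajectory of $G_h$. Hence $u+\Delta y\in L_2$ implies $\xi\in L_2$. The proper rational matrix $(D_h+\Delta N_h)^{-1}$ therefore maps $L_2$ into $L_2$, and $(G_h,\Delta)$ is stable. By the first part of the proof, so is $(G,\Delta)$.

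(c) For each $\gamma<\gamma_*$, the set $\{h:\operatorname{gain}(h)>\gamma\}$ is open by lower semicontinuity and dense by (b). Intersect these sets along a sequence $\gamma\uparrow\gamma_*$, and apply Baire's theorem and (a). ∎

**Remark 1 (optimality).** For fixed $\phi$, the number $\gamma_*$ depends only on the Nyquist diagrams and the filled diagrams of the blocks. Indeed, (9) involves only the Nyquist diagrams. Given a certificate, the linear loop is stable exactly when $F(\mathbf s)\neq0$ whenever one variable lies in $\mathbb H$ and the others lie in $\mathbb I$. This says that the corresponding graphs meet $\{u=-\Delta y\}$ trivially.

By (a), $\gamma_*$ therefore bounds the gain of every network of Section III-A with these diagrams and this $\phi$. By (b), no smaller number does. In particular, no method that sees scalar blocks only through their extended SRGs can improve on $\gamma_*$, even with full knowledge of $\phi$.

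**Remark 2 (scope).** A relabeled block runs through its diagram several times. Its winding numbers and its number of unstable poles are multiplied by $\deg\psi_i$, although both diagrams are unchanged. Theorem 2 does not limit tests that use the order of the plant, the frequency labels, or the sign of the frequency. The Popov, Zames–Falb and off-axis circle criteria are of this kind.

When $\gamma_*=\infty$, the theorem gives rational relabelings with arbitrarily large gain, and relabelings of possibly infinite order with infinite gain. It does not assert that one of finite order is unstable.

**Remark 3 (the scalar loop).** Let $q=m=1$. Let $[k_1,k_2]$ be the closure of the set of difference quotients of $\phi$ in case (I), and of the quotients $\phi(y)/y$ in case (O). Then $\gamma_*$ reduces to the bound $1/r_m$ of [4], where $r_m=\operatorname{dist}(\operatorname{SRG}'(G)^{-1},-D_{[k_1,k_2]})$.

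To see this, note that the exterior of a disk centered on $\mathbb R$ is hyperbolically convex. So $r_m\ge1/\gamma$ means that $|1/G(s)+\zeta|\ge1/\gamma$ for all $s\in\mathbb H$ and $\zeta\in D_{[k_1,k_2]}$. This property survives relabeling, and the small-gain theorem about the center $k_c$ of the disk gives $\gamma_*\le\gamma$.

Conversely, let $\gamma>\gamma_*$. By homogeneity, (10) implies (11) for real $\xi$, with $\Delta$ replaced by any $k\in[k_1,k_2]$. Apply this with $k'$ to the real part, and with $k''$ to the imaginary part, of $(y,u)\in\mathcal G$. We obtain
$$|y|\le\gamma|u+\zeta y|,\qquad \zeta=\tfrac12(k'+k'')+\tfrac12(k'-k'')\,\bar y/y .$$
These $\zeta$ cover the disk as $k'$, $k''$ and the phase of $y$ vary. This proves the required inequality on $\mathbb I$. It also shows that no pole crosses the axis as the gain moves from $\Delta$ to $k_c$. The maximum principle for $G/(1+k_cG)$ extends the inequality to $\mathbb H$.

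### B. Selected Inputs and Outputs

Often only one channel is of interest. Given matrices $B_d$ and $C_z$, let $\Gamma_{zd}(h)$ be the least $\gamma$ such that
$$\|C_z(\xi_1-\xi_2)\|\le\gamma\|d\|$$
whenever $\xi_1$ and $\xi_2$ solve the network for the inputs $r+B_dd$ and $r$. Here $d\in L_2$, and the common input $r\in L_{2e}$ is arbitrary.

**Theorem 3.** *In case (I), suppose that $\gamma_*<\infty$. The supremum of $\Gamma_{zd}(h)$ over $h$ of finite order equals the infimum of all $\gamma>0$ for which some $\Pi$ satisfies (9) and*
$$\xi^\top\Pi\xi+|C_z\xi|^2\le\gamma^2|d|^2\quad\text{whenever }\ u+\phi(z+y)-\phi(z)=B_dd\ \text{ for some }z. \tag{12}$$

*Proof.* If two inputs differ by $w\in L_2$, the difference $\xi$ of the solutions is an $L_2$ trajectory. By Theorem 2(a), $\|\xi\|\le M\|w\|$, with $M$ independent of $h$. Integrating (12) and using (9) gives the upper bound.

Conversely, let $\gamma$ exceed the supremum $\gamma_0$. For any $d\in L_2$, insert the intermediate input $r+B_dd$ between $r$ and $r+w$. The triangle inequality gives
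$$\|C_z\xi\|\le\gamma_0\|d\|+M\|C_z\|\,\|w-B_dd\|.$$
Hence there are $\varepsilon,M'>0$, independent of $h$, such that
$$\|C_z\xi\|^2+\varepsilon\|\xi\|^2\le\gamma^2\|d\|^2+M'\|w-B_dd\|^2 .$$
Minimize pointwise over $d$. The minimizer is linear in $w$, and the right-hand side becomes $\int Q(w)$. Here $Q$ is a positive definite quadratic form with $Q(B_dd)\le\gamma^2|d|^2$. The argument of Lemma 1 now shows that
$$p(\xi)=\inf_zQ\big(u+\phi(z+y)-\phi(z)\big)-|C_z\xi|^2-\varepsilon|\xi|^2$$
has a nonnegative integral along every $L_2$ trajectory of $G_h$. This function is even and satisfies (8). Theorem 1, with the same $\varepsilon$, gives (9) and (12). ∎

### C. A Converse Theorem for Quadratic Stability

If all integrators are replaced by the same filter, a certificate becomes a quadratic storage function.

We use the non-strict Kalman–Yakubovich–Popov lemma [20]. Let $(A,B)$ be controllable. Suppose that a real quadratic form $\Theta(x,u)$, extended to a Hermitian form, is nonnegative whenever $j\omega x=Ax+Bu$ for some real $\omega$. Then there is a real symmetric $P$ with $2x^\top P(Ax+Bu)\le\Theta(x,u)$ for all real $x,u$. Imaginary eigenvalues of $A$ are covered by a preliminary state feedback.

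**Theorem 4.** *Let $q=1$, and let $(A,B,C)$ be a minimal realization of $G$. In case (I) or (O), $\max_{h\in\mathcal H}\operatorname{gain}(h)$ equals the infimum of all $\gamma>0$ for which some $P\succ0$ satisfies*
$$2x^\top P(Ax+Bu)+|Cx|^2\le\gamma^2\rho(Cx,u)^2\qquad\text{for all }x,u. \tag{13}$$

*Proof.* By Theorem 2, the maximum exists and equals $\gamma_*$. Let $\gamma>\gamma_*$, and let $\Pi$ be a certificate at level $\gamma$. If $j\omega x=Ax+Bu$, then $(Cx,u)\in\mathcal G$, as the coprime factorization from a stabilizing state feedback shows. The lemma, applied to the form $\Pi$ evaluated at $(Cx,u)$, gives (13) with a symmetric $P$. By (11), it also gives
$$2x^\top P(A-B\Delta C)x\le-|Cx|^2 .$$
The matrix $A-B\Delta C$ is Hurwitz and observable through $C$, so $P\succ0$.

Conversely, let $P\succ0$ satisfy (13). For $x=h*v$,
$$\int_0^\tau2x^\top Pv\,dt=\sum_\omega a(\omega)\Big|\int_0^\tau e^{j\omega t}P^{1/2}v(t)\,dt\Big|^2\ge0 .$$
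Integrate (13) along a solution in case (O), or along a difference of solutions in case (I). This gives $\operatorname{gain}(h)\le\gamma$. ∎

**Corollary 1.** *Let $f:\mathbb R^m\to\mathbb R^m$ be globally Lipschitz with $f(0)=0$. For $h\in\mathcal H$, consider the map $r\mapsto x$ defined by*
$$x=h*(f(x)+r),$$
*which is $\dot x=f(x)+r$ when $h\equiv1$.*

* *(a) Its incremental gain is finite for every $h\in\mathcal H$ if and only if some $P\succ0$ satisfies*
$$(x-x')^\top P\big(f(x)-f(x')\big)\le-|x-x'|^2\qquad\text{for all }x,x'.$$
* *(b) Suppose also that $f$ is odd and differentiable at $0$. Then its gain is finite for every $h\in\mathcal H$ if and only if some $P\succ0$ satisfies $x^\top Pf(x)\le-|x|^2$ for all $x$.*

*In both statements it suffices to test $h$ in an arbitrarily small neighborhood of the integrator.*

*Proof.* Take $G=I/s$ and $\phi=-f$. If the gain is finite throughout a nonempty open set, then $\gamma_*<\infty$ by Theorem 2(c). Evaluating (13) where $\rho=0$ gives the stated inequality for the matrix $2P$. Conversely, the stated inequality and the estimate $2x^\top Pr\le|x|^2+\|P\|^2|r|^2$ give (13) with $\gamma=\|P\|$. ∎

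The inequality in (a) is Demidovich's condition for contraction in a constant metric [21]. It is usually regarded as a convenient sufficient condition. The corollary shows that it is necessary once arbitrarily weak lossless resonances may be added to the integrator.

## VI. Example: A Ring with Three Saturations

Let $k>0$. Consider three scalar blocks $G_i(s)=1/(s+1)$, coupled by
$$\phi_i(y)=k\operatorname{sat}(y_{i-1}),$$
where indices are taken modulo 3 and $\operatorname{sat}$ clips to $[-1,1]$. We show that, in case (I),
$$\gamma_*=\frac1{1-k/\sqrt2}\quad\text{for }k<\sqrt2,\qquad\gamma_*=\infty\quad\text{for }k\ge\sqrt2. \tag{14}$$

*Upper bound.* For some $a_i\in[0,k]$, we have $y^\top(\phi(z+y)-\phi(z))=\sum_ia_iy_iy_{i+1}$. The three numbers $y_iy_{i+1}$ multiply to a square, so at most two are negative. Since $|y_2|(|y_1|+|y_3|)\le|y|^2/\sqrt2$, and likewise after permuting indices, the sum is at least $-k|y|^2/\sqrt2$.

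Let $\lambda=1-k/\sqrt2>0$, and define $\xi^\top\Pi\xi=(2/\lambda)\,y^\top(u-y)$. The associated Hermitian form vanishes on $\mathcal G$. With $w=u+\phi(z+y)-\phi(z)$,
$$\xi^\top\Pi\xi+|y|^2\le\frac2\lambda y^\top w-|y|^2\le\frac{|w|^2}{\lambda^2}.$$
At a point where all three elements are saturated, $\Delta=0$ and the linear loop is stable. Hence $\gamma_*\le1/\lambda$.

*Lower bound.* Let $\gamma>\gamma_*$. Use the same filter in all three blocks. Theorem 4 then gives $P$ with
$$2y^\top P(u-y)+|y|^2\le\gamma^2\rho(y,u)^2 .$$
After averaging over cyclic shifts, $P$ is symmetric and circulant. It therefore commutes with the exchange of coordinates 1 and 3. Put $k'=\min(k,\sqrt2)$ and $\lambda'=1-k'/\sqrt2$, and take
$$y=(1,-\sqrt2,1),\qquad u=\lambda'y-k'(0,y_1,y_2).$$
Since $|y_i|\le2$, a suitable $z$ realizes the slopes $(a_1,a_2,a_3)=(k',k',0)$. Thus $\rho(y,u)\le\lambda'|y|$.

The vector $u-y=(k'/\sqrt2)(-1,0,1)$ changes sign under the exchange, whereas $y$ does not. Hence $y^\top P(u-y)=0$, and $1\le\gamma\lambda'$. This proves (14).

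*Comparison.* Componentwise SRG analysis represents each element $k\operatorname{sat}$ by the disk $D_{[0,k]}$. That disk also contains the extended SRG of $k/(s+1)$. With this operator in place of each saturation, the characteristic equation is $(s+1)^6+k^3=0$, which has a root in the closed right half-plane when $k\ge4/3$. No argument based only on these disks can therefore certify stability for $k\ge4/3$.

The optimal graphical bound remains finite for all $k<\sqrt2$. Every constant linearization is stable for $k<2$, but by (14) the diagrams imply no gain bound once $k\ge\sqrt2$. Thus the optimality of the disk in Remark 3 does not carry over to networks, whereas Theorem 2 does.

## VII. Conclusion and Outlook

For networks of strictly proper, square, nonsingular blocks with a globally Lipschitz static coupling, the Nyquist diagrams and filled diagrams imply exactly the incremental gain bound given by constant quadratic forms and one linear Nyquist test. For odd couplings that are differentiable at the origin, the same is true of the non-incremental gain. Improving on this bound requires more information about the linear blocks.

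Three questions remain open. We do not know whether oddness can be removed in the non-incremental case. We also do not know when the absence of a certificate yields an unstable relabeling of finite order. Finally, our construction uses filters of very high order, and it would be useful to know how much a bound on the order improves the worst-case gain.
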